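# SHARP REGULARITY CONDITIONS FOR RELAXATION IN INFINITE HORIZON OPTIMAL CONTROL

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider the infinite horizon problem in $\mathbb R^n$ with a nonnegative running cost and data that are locally Lipschitz in the state. Cannarsa and Frankowska proved that its value function $V$ equals the relaxed one $V^{rel}$ when $V^{rel}$ is continuous in the state. We show that a gap between them forces $V^{rel}(t,\cdot)$, for all large $t$, to jump across a two-dimensional Lipschitz surface. Hence continuity can be replaced by the intermediate value property along Lipschitz curves, or by a two-dimensional form of approximate semicontinuity. For $n\ge2$, the first condition is the weakest possible among those preserved by Lipschitz substitutions. The second one is optimal for semialgebraic functions. In the plane we determine exactly which discontinuities may be allowed, and we prove that $V(t,\cdot)=V^{rel}(t,\cdot)$ almost everywhere without any continuity assumption. Finally, if the dynamics is only $\alpha$-Hölder and $V^{rel}$ is $\beta$-Hölder in the state, then $V=V^{rel}$ when $\alpha+\beta>1$, while equality can fail in the plane whenever $\alpha+\beta\le1$.

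**Keywords.** Infinite horizon problem, value function, relaxation theorem, reachable set, Darboux property, Osgood condition.

## 1. Introduction

Problems of economic growth and of stabilization lead to the value function

$$V(t_0,x_0)=\inf\int_{t_0}^\infty L(t,x(t),u(t))\,dt, \tag{1.1}$$

where $L\ge0$ and the infimum is taken over the trajectory-control pairs of

$$x'(t)=f(t,x(t),u(t)),\quad u(t)\in U(t)\ \text{ a.e.},\qquad x(t_0)=x_0\in\mathbb R^n. \tag{1.2}$$

In the absence of convexity one also considers the relaxed value function

$$V^{rel}(t_0,x_0)=\inf\int_{t_0}^\infty\sum_{k=0}^n\lambda_k(t)L(t,x(t),u_k(t))\,dt. \tag{1.3}$$

Here the infimum is taken over the *relaxed processes*, that is, the solutions of

$$x'(t)=\sum_{k=0}^n\lambda_k(t)f(t,x(t),u_k(t)),\qquad x(t_0)=x_0, \tag{1.4}$$

with measurable $u_k(t)\in U(t)$ and $\lambda_k(t)\ge0$, $\sum_k\lambda_k(t)=1$. We call the pairs in (1.2) *ordinary*. One always has $V^{rel}\le V$, and a relaxation theorem asserts equality.

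For Lipschitz data and a bounded time interval, equality follows from the Filippov–Ważewski theorem. On the half-line, an arbitrarily small error may have a large cost. The classical mechanism is the system

$$y'=u\in\{-1,1\},\qquad z'=y^2. \tag{1.5}$$

A relaxed trajectory can rest at the origin, whereas every ordinary trajectory issued from there has $z(1)>0$. A gap appears if the cost remaining after time $1$ jumps upward between the origin and the half-plane $\{z>0\}$.

The literature deals with this difficulty in several ways.

1. *Moving the initial point.* Ingalls, Sontag and Wang [8] approximate a relaxed trajectory on the whole half-line by ordinary ones starting nearby, and show that the initial point cannot be kept in general. Motta and Sartori [10] identify, under additional assumptions, the relaxed value of an autonomous problem with the lower semicontinuous envelope of $V$.

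2. *Using multipliers.* For finite horizon problems with endpoint constraints, a gap forces the maximum principle to hold in abnormal form. This goes back to Warga [16], see also [12, 11] and, for recent higher order results, [9]. Gaps caused by state constraints are studied in [1].

3. *Using the value function.* Cannarsa and Frankowska [3, Theorem 3.2] prove that $V=V^{rel}$ if the data are locally Lipschitz in $x$, the sets $(f,L)(t,x,U(t))$ are compact, and $V^{rel}(t,\cdot)$ is continuous for every $t$.

Here we determine how far the two regularity hypotheses of the third approach can be lowered: the continuity of $V^{rel}$ and the Lipschitz continuity of $f$.

Our main tool shows that, for data locally Lipschitz in $x$, the geometry of (1.5) is present in every gap. Either a relaxed trajectory can be approximated, in state and in cost, by ordinary ones with the same endpoints, or the final points of its ordinary approximations cover a two-dimensional Lipschitz surface having the relaxed final point on its edge, cf. Theorem 3.1. We call such a surface a *sheet*. No differentiability or controllability is assumed.

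It follows that $V=V^{rel}$ unless $V^{rel}(t,\cdot)$ jumps across a sheet for all large $t$, cf. Theorem 4.1. In particular, continuity can be replaced by the intermediate value property along Lipschitz curves. It can also be replaced by upper semicontinuity off sets of zero two-dimensional lower density. A companion statement at the initial point gives, for $n=2$, the equality $V(t,\cdot)=V^{rel}(t,\cdot)$ almost everywhere with no continuity assumption, cf. Corollary 4.3.

We then show that these results are sharp. Every nonnegative lower semicontinuous function that jumps across a *flat* sheet is a time slice of the relaxed value function of a problem with a gap, cf. Theorem 5.2. This yields necessary and sufficient conditions in three situations: for $n=2$, for semialgebraic functions in every dimension, and for classes of functions stable under Lipschitz substitutions, cf. Theorem 5.3. For instance, approximate continuity can replace continuity if and only if $n\le2$.

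For non-Lipschitz dynamics the Filippov–Ważewski theorem fails, by an example of Pliś [15], although it survives under uniqueness conditions of Kamke type [14]. We show that regularity of $V^{rel}$ can make up for this failure and find the exact amount needed. If $f$ and $V^{rel}$ have concave moduli of continuity $\omega$ and $\sigma$ in the state, the threshold is

$$\liminf_{r\to0+}\ \sigma(r)\Big/\int_0^r\frac{ds}{\omega(s)}=0,$$

cf. Theorem 6.1. A similar balance between two moduli is familiar in the uniqueness theory of viscosity solutions [4].

**Remark 1.1.** For $n\ge3$ and a general lower semicontinuous function, our sufficient condition involves all sheets and our necessary condition only flat ones. We do not obtain an exact characterization in that case. The examples of Section 5 are nonautonomous and Lipschitz in the state, so sharpness refers to this class of data, which is the one used in [3].

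Section 2 introduces sheets and the regularity conditions. Section 3 studies the endpoints of ordinary approximations. The relaxation theorems are proved in Section 4 and their converses in Section 5. Section 6 treats non-Lipschitz dynamics. Two auxiliary proofs are placed in the appendix.

## 2. Some Elements of Lipschitz Geometry

We write $B(x,r)$ for a closed ball, $|I|$ for the Lebesgue measure of $I\subset\mathbb R$, and $a\wedge b$, $a\vee b$ for the minimum and the maximum. A Lipschitz map on a closed convex set is extended to the whole space, with the same constant, by composing it with the projection onto that set.

A map $x\mapsto x+E(x)$ of $\mathbb R^n$ is called *elementary* if $E$ is $\frac12$-Lipschitz. A finite composition of elementary maps is called a *deformation*. Deformations are bi-Lipschitz homeomorphisms, and they include the translations.

**Definition 2.1.** A *sheet at* $x\in\mathbb R^n$ is a set

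$$\Sigma=\Psi\big(\{ae+\gamma(s):\ |a|\le\rho,\ 0<s\le\rho\}\big),$$

where $\rho>0$, $e$ is a unit vector, $\gamma:[0,\rho]\to e^\perp$ is Lipschitz and vanishes exactly at $s=0$, and $\Psi$ is a deformation with $\Psi(0)=x$. The sheet is *flat* if $\gamma(s)=se'$ for a unit vector $e'$. A function $g:\mathbb R^n\to[0,+\infty]$ *jumps across* $\Sigma$ if $\inf_\Sigma g>g(x)$.

Decreasing $\rho$ gives a sheet contained in any prescribed neighborhood of $x$. Hence adding a continuous real function to $g$ neither creates nor removes the existence of a jump. There are no sheets when $n=1$. When $n=2$, every sheet at $x$ contains a flat sheet at $x$.

Let $\mathcal H^d_\infty(A)$ be the infimum of $\sum_k(\operatorname{diam}A_k)^d$ over the countable covers of $A$. We say that $A$ is *$d$-sparse at* $x$ if

$$\liminf_{r\to0+}r^{-d}\,\mathcal H^d_\infty\big(A\cap B(x,r)\big)=0 .$$

**Definition 2.2.** A function $g:\mathbb R^n\to[0,+\infty]$ has the *Darboux property* if $g(\gamma([0,1]))$ is an interval of $[0,+\infty]$ for every Lipschitz curve $\gamma:[0,1]\to\mathbb R^n$. It is *$d$-semicontinuous* if the set $\{g>g(x)+\varepsilon\}$ is $d$-sparse at $x$ whenever $g(x)<+\infty$ and $\varepsilon>0$.

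Since $\mathcal H^n_\infty$ is comparable to Lebesgue outer measure, approximately continuous functions are $n$-semicontinuous.

**Proposition 2.3.** *Let $g:\mathbb R^n\to[0,+\infty]$.*

a) *If $g$ has the Darboux property or is $2$-semicontinuous, then it jumps across no sheet.*

b) *If $n\ge2$ and $g$ is lower semicontinuous without the Darboux property, then $g\circ\pi$ jumps across a flat sheet for some Lipschitz map $\pi:\mathbb R^n\to\mathbb R^n$.*

c) *If $g$ is real valued, semialgebraic and not $2$-semicontinuous, then it jumps across a flat sheet.*

*Proof.* a) Suppose that $g$ jumps across a sheet $\Sigma$ at $x$. On the Lipschitz curve $\Psi\circ\gamma$ it omits the values between $g(x)$ and $\inf_\Sigma g$, so the Darboux property fails.

Next, put $q(ae+z)=(a,|z|)$ for $z\in e^\perp$. There is $\kappa>0$ such that, for all small $r$, the image of $\Sigma\cap B(x,r)$ under the Lipschitz map $q\circ\Psi^{-1}$ contains $[-\kappa r,\kappa r]\times\,]0,\kappa r]$. Thus $\Sigma$ is not $2$-sparse at $x$, and $g$ is not $2$-semicontinuous.

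b) For some Lipschitz curve $\gamma$, the function $g\circ\gamma$ omits a number $\ell$ lying between two of its values. The set $\{g\circ\gamma>\ell\}$ is a nonempty proper open subset of $[0,1]$, so one of its components has an endpoint outside it. After restricting and reparametrizing $\gamma$, we have $g(\gamma(0))<\ell<g(\gamma(s))$ for $0<s\le1$. Take $\pi(x)=\gamma((x_2\vee0)\wedge1)$. Then $g\circ\pi$ jumps across the flat sheet $\{(a,s,0,\dots,0):|a|\le1,\ 0<s\le1\}$.

The proof of c) is given in the appendix. □

**Example 2.4.** Neither condition in a) implies the other. In $\mathbb R^2$, let $g_1(x)=1+\sin(1/|x|)$ for $x\neq0$ and $g_2(x)=(1-|x_2|/x_1^2)\vee0$ for $x_1\ne0$, both extended by zero. These functions are lower semicontinuous and discontinuous at the origin. The first has the Darboux property and is not $2$-semicontinuous. The second is $2$-semicontinuous and does not have the Darboux property.

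## 3. Endpoints of Ordinary Approximations

Let $f:\mathbb R_+\times\mathbb R^n\times\mathbb R^m\to\mathbb R^n$ and $L:\mathbb R_+\times\mathbb R^n\times\mathbb R^m\to\mathbb R_+$.

*Assumptions* **(H1)**:

i) $U:\mathbb R_+\rightsquigarrow\mathbb R^m$ is measurable with closed nonempty images, and $f(\cdot,x,\cdot)$, $L(\cdot,x,\cdot)$ are Lebesgue–Borel measurable for every $x$.

ii) There is a locally integrable $c$ such that $|f(t,x,u)|\le c(t)(1+|x|)$ for a.e. $t$, all $x$ and all $u\in U(t)$.

iii) For every $R>0$ there is a locally integrable $c_R$ such that, for a.e. $t$, all $x,y\in B(0,R)$ and all $u\in U(t)$,

$$L(t,x,u)\le c_R(t),\qquad |L(t,x,u)-L(t,y,u)|\le c_R(t)|x-y|,$$

$$|f(t,x,u)-f(t,y,u)|\le c_R(t)|x-y|. \tag{3.1}$$

These conditions follow from the assumptions on the data in [3, Theorem 3.2]. The compactness required there will not be needed.

Fix a relaxed process $(\bar x,\lambda,u_0,\dots,u_n)$ on a compact interval $[T_0,T_1]$, and let $\bar L(t)$ be its integrand in (1.3). An *$\varepsilon$-approximation* on a compact subinterval $I$ is an ordinary pair $(x,u)$ on $I$ such that

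$$\sup_I|x-\bar x|\le\varepsilon,\qquad\int_IL(t,x(t),u(t))\,dt\le\int_I\bar L(t)\,dt+\varepsilon .$$

We call $I$ *exact* if, for every $\varepsilon>0$, some $\varepsilon$-approximation on $I$ coincides with $\bar x$ at both ends of $I$.

**Theorem 3.1.** *Assume (H1) and that some subinterval of $[T_0,T_1]$ is not exact. Let $\varepsilon>0$, and let $y:[0,1]\to\mathbb R^n$ be Lipschitz with $y(0)=0$. Then there is a sheet at $\bar x(T_1)$ each point of which is the final point of an $\varepsilon$-approximation on $[T_0,T_1]$ starting in $\bar x(T_0)+y(]0,1])$.*

The case $y\equiv0$ is the alternative described in the introduction.

We first normalize the data. Put $R=\max|\bar x|+1$ and $\mu=1+(1+R)c+c_R$. The change of time $t\mapsto\int_{T_0}^t\mu$ and its inverse are absolutely continuous. It replaces $f,L$ by $f/\mu,L/\mu$ and preserves approximations and exactness. Also, the values of $f$ outside $B(0,R)$ do not affect $\varepsilon$-approximations with $\varepsilon\le1$. So in this section we may assume that

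$$|f(t,x,u)|\le1\quad\text{and}\quad f(t,\cdot,u)\text{ is $1$-Lipschitz on }\mathbb R^n,\qquad u\in U(t).$$

Set $f_k(t,x)=f(t,x,u_k(t))$ and $\phi_k(t)=f_k(t,\bar x(t))$.

A *weight* is a measurable function $w=(w_0,\dots,w_n)$ with $w_k\ge0$ and $\sum_kw_k=1$. It is *pure* if each $w_k$ takes only the values $0$ and $1$. A pure weight defines the ordinary control equal to $u_k$ on $\{w_k=1\}$. We write $\|w-w'\|_1=\sum_k\int|w_k-w_k'|$, and $\|\cdot\|$ denotes the supremum norm.

The next lemma is a quantitative form of a known use of Lyapunov's convexity theorem, cf. [6, 7]. It is proved in the appendix.

**Lemma 3.2.** *Let $\lambda$ be a weight on $I=[t_-,t_+]$ and let $\psi:I\to\mathbb R^N$ be bounded and measurable. There are weights $w^h$, $h\in[0,1]$, pure for $h>0$, such that $w^0=\lambda$ and $w^h\to\lambda$ weakly\* as $h\to0$. Moreover, for all $k$ and all $t\in I$,*

$$\Big|\int_{t_-}^t(w_k^h-w_k^{h'})\psi\Big|\le2|I|\,\|\psi\|\,|h-h'|\qquad(h,h'\ge0), \tag{3.2}$$

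$$\|w^h-w^{h'}\|_1\le4|I|\,|\log(h/h')|\qquad(h,h'>0). \tag{3.3}$$

Let $\eta=1/400$. For indices $i,j$, a number $\kappa>0$ and a unit vector $e$, let $S(i,j,\kappa,e)$ be the set of times at which

$$\lambda_i\lambda_j>0,\qquad|\phi_j-\phi_i|\ge\kappa,\qquad\Big|\frac{\phi_j-\phi_i}{|\phi_j-\phi_i|}-e\Big|\le\eta .$$

We say that $e$ is *available* on $I$ if one of these sets meets $I$ in positive measure.

**Lemma 3.3.** *Let $I=[t_-,t_+]$ satisfy $|I|\le\eta$, and let $e$ be available on $I$ or $e=0$. There is a $\frac12$-Lipschitz map $E:\mathbb R\times\mathbb R\times\mathbb R^n\to\mathbb R^n$ with $E(0)=0$ and the following property. For every $\varepsilon>0$ and all sufficiently small $\zeta=(s,a,y)\neq0$, some $\varepsilon$-approximation on $I$ goes*

$$\text{from}\quad\bar x(t_-)+y\quad\text{to}\quad\bar x(t_+)+y+ae+E(\zeta).$$

The variable $s$ only serves to keep $\zeta$ different from zero.

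*Proof.* If $e\ne0$, let $S=S(i,j,\kappa,e)\cap I$ have positive measure and put $v=\mathbf 1_S(\phi_j-\phi_i)$. If $e=0$, put $v=0$. Apply Lemma 3.2 with $\psi=(\phi_0,\dots,\phi_n,v,|v|)$. Below, $C$ denotes constants independent of the small parameters.

*Step 1: a two-parameter family of weights.* If $e=0$, set $w^{a,h}=w^h$. Otherwise let

$$\nu^h(t)=\int_{t_-}^tw^h_i|v| .$$

Since $\nu^0(t_+)>0$, for all small $a,h\ge0$ there is a first time $t_{a,h}$ at which $\nu^h=a$. Define $w^{a,h}$ from $w^h$ by transferring the weight of the index $i$ to the index $j$ on $S\cap[t_-,t_{a,h}]$. For $a<0$, do the same with $|a|$ in place of $a$ and with $i,j$ exchanged. The weight $w^{a,h}$ is pure when $h>0$.

Put $P^{a,h}(t)=\int_{t_-}^t\sum_k(w^{a,h}_k-\lambda_k)\phi_k$. We claim that

$$\|P^{a,h}-P^{a',h'}\|\le|a-a'|+C|h-h'|, \tag{3.4}$$

$$|P^{a,h}(t_+)-P^{a',h'}(t_+)-(a-a')e|\le\eta|a-a'|+C|h-h'|, \tag{3.5}$$

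$$\|w^{a,h}-w^{a',h'}\|_1\le C|a-a'|+C|h-h'|+4\eta|\log(h/h')|, \tag{3.6}$$

the last inequality being for $h,h'>0$. For $e=0$ this is Lemma 3.2. For $e\neq0$ it suffices to vary one parameter at a time and, by symmetry, to take $a,a'\ge0$. Then

$$P^{a,h}(t)=P^{0,h}(t)+\int_{t_-}^{t\wedge t_{a,h}}w_i^hv .$$

For $h=h'$, the three bounds follow from the definition of $t_{a,h}$ and the inequalities $|v|\ge\kappa$ and $\big|v-|v|e\big|\le\eta|v|$ on $S$.

For $a=a'$, let $\tilde w$ be obtained from $w^h$ by making the transfer up to the time $t_{a,h'}$. By (3.2),

$$|\nu^h(t_{a,h'})-a|=|\nu^h(t_{a,h'})-\nu^{h'}(t_{a,h'})|\le C|h-h'| .$$

Hence $\|\tilde w-w^{a,h}\|_1\le C|h-h'|$. The weights $\tilde w$ and $w^{a,h'}$ come from $w^h$ and $w^{h'}$ by the same transfer. So $\|\tilde w-w^{a,h'}\|_1\le\|w^h-w^{h'}\|_1$, and by (3.2) their functions $P$ differ by at most $C|h-h'|$. Together with (3.3), this proves the claim.

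*Step 2: the choice $h=|\zeta|^2$.* For small $\zeta=(s,a,y)$, put $h=|\zeta|^2$, $w=w^{a,h}$ and $P=P^{a,h}$. Let $\bar x+\xi$ be the solution of $x'=\sum_kw_kf_k(t,x)$ with $\xi(t_-)=y$. Then

$$\xi=y+P+Q,\qquad Q(t)=\int_{t_-}^t\sum_kw_k\big(f_k(\cdot,\bar x+\xi)-f_k(\cdot,\bar x)\big).$$

We have $\|Q\|\le\eta\|\xi\|$. Since $P^{0,0}=0$, (3.4) gives $\|P\|\le2|\zeta|$. Thus $\|\xi\|\le6|\zeta|$.

As $\zeta\to0$, we also have $w\to\lambda$ weakly\*, so the cost converges to $\int_I\bar L$. Therefore we obtain an $\varepsilon$-approximation for all small $\zeta\ne0$. Its final point has the required form with

$$E(\zeta)=P(t_+)-ae+Q(t_+).$$

Let $\zeta\ne0$ and $d=|\zeta'-\zeta|\le|\zeta|/4$, and mark with a prime the objects associated with $\zeta'$. Then $|h-h'|\le3|\zeta|d$ and $|\log(h/h')|\le3d/|\zeta|$. For small $\zeta$, (3.4) and (3.6) give

$$\|P-P'\|\le2d,\qquad\|w-w'\|_1\le(C+12\eta/|\zeta|)\,d .$$

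Consequently

$$\|Q-Q'\|\le\eta\|\xi-\xi'\|+\|w-w'\|_1\|\xi\|\le\eta\big(3d+\|Q-Q'\|\big)+(72\eta+C|\zeta|)\,d .$$

Hence $\|Q-Q'\|\le(150\eta+C|\zeta|)d$. By (3.5),

$$|E(\zeta)-E(\zeta')|\le(151\eta+C|\zeta|)\,d\le d/2$$

on a small ball centered at $0$. Since $E$ is continuous at $0$, it is $\frac12$-Lipschitz on that ball. It remains to extend it to the whole space. □

**Corollary 3.4.** *For every subinterval $I=[t_-,t_+]$ there is a Lipschitz map $\Theta:\mathbb R\times\mathbb R^n\to\mathbb R^n$ such that $\Theta(0,0)=0$, $\Theta(0,\cdot)$ is a deformation, and the following holds. For every $\varepsilon>0$ and all sufficiently small $(s,y)\ne0$, some $\varepsilon$-approximation on $I$ goes from $\bar x(t_-)+y$ to $\bar x(t_+)+\Theta(s,y)$.*

*Proof.* Divide $I$ into intervals of length at most $\eta$, and compose the maps $y\mapsto y+E(s,0,y)$ given by Lemma 3.3 with $e=0$. For $s=0$ these maps are injective and fix the origin. So the condition $(s,y)\ne0$ is preserved at every stage. □

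*Proof of Theorem 3.1.* *Step 1: locating the obstruction.* Let $J$ be a subinterval that is not exact. Let $\mathcal M$ be the set of times at which $\lambda_i\lambda_j>0$ and $\phi_i\ne\phi_j$ for some $i,j$. It is the union of countably many sets $S(i,j,\kappa,e)$. We claim that one of them has a density point $t_*$, interior to $J$, such that $[t_*-\delta,t_*]$ is not exact for every small $\delta>0$.

Suppose the contrary. By Vitali's covering theorem, almost all of $\mathcal M\cap J$ is covered by countably many disjoint exact intervals $J_1,J_2,\ldots\subset J$. Given $\varepsilon'\in\,]0,1]$, use on $J_k$ a $2^{-k}\varepsilon'$-approximation that coincides with $\bar x$ at both ends.

On the rest of $J$, keep the trajectory $\bar x$. At almost every such time, all indices $k$ with $\lambda_k>0$ satisfy $\phi_k=\bar x'$. Use the first of them that minimizes $L(t,\bar x,u_k)$, so that the running cost does not exceed $\bar L$.

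The resulting function differs from $\bar x$ by a sum of $2$-Lipschitz functions supported in the intervals $J_k$. Its derivative can thus be computed term by term, and it is an ordinary trajectory. It is an $\varepsilon'$-approximation on $J$ with the same endpoints as $\bar x$. So $J$ is exact, a contradiction.

Choose $\delta\le\eta$ so small that $I_-=[t_*-\delta,t_*]$ is not exact, and that both $I_-$ and $I_+=[t_*,t_*+\delta]$ lie in the interior of $J$. Since $t_*$ is a density point, the same vector $e$ is available on $I_-$ and on $I_+$. Let $E_-,E_+$ be the corresponding maps of Lemma 3.3. Let $\Theta_-,\Theta_+$ be the maps of Corollary 3.4 for $[T_0,t_*-\delta]$ and $[t_*+\delta,T_1]$.

*Step 2: a curve in $e^\perp$.* By the contraction principle, the equation

$$a=-\langle z+E_-(s,a,z),e\rangle$$

has a unique solution $a=a(s,z)$. It is Lipschitz in $(s,z)$, and $a(0,0)=0$. So

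$$G(s,z)=z+a(s,z)e+E_-(s,a(s,z),z)$$

is Lipschitz, takes values in $e^\perp$, and vanishes at $(0,0)$. If $G(s,0)=0$ for arbitrarily small $s>0$, then Lemma 3.3 shows that $I_-$ is exact. Hence $G(s,0)\ne0$ for all small $s>0$.

We now make the error produced before $I_-$ too small to cancel $G(s,0)$. Put $\tilde y(r)=\Theta_-(r,y(r))$, and let $K\ge1$ be a Lipschitz constant for both $G$ and $\tilde y$. Define

$$r(s)=\frac{|G(s,0)|}{2K^2},\qquad\gamma(s)=G\big(s,\tilde y(r(s))\big).$$

Then $\gamma$ is a Lipschitz curve in $e^\perp$ with $\gamma(0)=0$, and $|\gamma(s)-G(s,0)|\le|G(s,0)|/2$. For small $s>0$ we therefore have $\gamma(s)\ne0$ and $0<r(s)\le1$.

By Corollary 3.4 and Lemma 3.3, for all small $s>0$ some $\varepsilon/2$-approximation on $[T_0,t_*]$ goes from $\bar x(T_0)+y(r(s))$ to $\bar x(t_*)+\gamma(s)$.

*Step 3: sweeping the curve.* For $a\in\mathbb R$ and $z\in e^\perp$, set

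$$\Psi_+(ae+z)=ae+z+E_+(0,a,z).$$

This is an elementary map fixing the origin. Hence $\Psi=\bar x(T_1)+\Theta_+(0,\Psi_+(\cdot))$ is a deformation with $\Psi(0)=\bar x(T_1)$.

For small $|a|$ and small $s>0$, both $ae+\gamma(s)$ and its image under $\Psi_+$ are small and nonzero. Lemma 3.3 and Corollary 3.4 then give an $\varepsilon/2$-approximation on $[t_*,T_1]$ from $\bar x(t_*)+\gamma(s)$ to $\Psi(ae+\gamma(s))$. Concatenating it with the one from Step 2 completes the proof. □

**Remark 3.5.** Exactness is unchanged when time is reversed. So Theorem 3.1 and Corollary 3.4 also hold with the roles of initial and final points exchanged.

## 4. Relaxation for Discontinuous Value Functions

**Theorem 4.1.** *Assume (H1). Suppose that, for an unbounded set of times $t$, the function $V^{rel}(t,\cdot)$ jumps across no sheet. Then $V=V^{rel}$ on $\mathbb R_+\times\mathbb R^n$. The hypothesis always holds if $n=1$. For any $n$, it holds if, for an unbounded set of times $t$, $V^{rel}(t,\cdot)$ has the Darboux property or is $2$-semicontinuous.*

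*Proof.* We follow the concatenation scheme of [3], with Theorem 3.1 in place of the Filippov–Ważewski theorem. Let $V^{rel}(t_0,x_0)<+\infty$ and $\varepsilon>0$, and put $\varepsilon_k=2^{-k}\varepsilon$. Choose times $t_0<t_1<t_2<\cdots\to\infty$ such that $V^{rel}(t_k,\cdot)$ jumps across no sheet for $k\ge1$.

Suppose that $x_k$ has been constructed with $V^{rel}(t_k,x_k)<+\infty$. An $\varepsilon_k$-optimal relaxed process at $(t_k,x_k)$ satisfies

$$\int_{t_k}^{t_{k+1}}\bar L+V^{rel}(t_{k+1},\bar x(t_{k+1}))\le V^{rel}(t_k,x_k)+\varepsilon_k .$$

By Theorem 3.1 with $y\equiv0$, the final points of its $\varepsilon_k$-approximations on $[t_k,t_{k+1}]$ issued from $x_k$ include either $\bar x(t_{k+1})$ or a sheet at that point. In both cases one of them, say $x_{k+1}$, satisfies

$$V^{rel}(t_{k+1},x_{k+1})\le V^{rel}(t_{k+1},\bar x(t_{k+1}))+\varepsilon_k .$$

For the corresponding ordinary pair we get

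$$\int_{t_k}^{t_{k+1}}L(t,x,u)\,dt+V^{rel}(t_{k+1},x_{k+1})\le V^{rel}(t_k,x_k)+3\varepsilon_k .$$

Concatenate these pairs and add the inequalities. Since $V^{rel}\ge0$, we obtain $V(t_0,x_0)\le V^{rel}(t_0,x_0)+6\varepsilon$. The last two assertions follow from the absence of sheets in $\mathbb R$ and from Proposition 2.3 a). □

A gap also forces a jump at the initial point. The infinite composition in the next proof is the method of [8], carried out with a Lipschitz parameter.

**Theorem 4.2.** *Assume (H1) and let $V^{rel}(t_0,x_0)<\ell<V(t_0,x_0)$. Then $V(t_0,\cdot)<\ell$ on some sheet at $x_0$.*

*Proof.* Take a relaxed process at $(t_0,x_0)$ and $\varepsilon>0$ with $\int_{t_0}^\infty\bar L+2\varepsilon<\ell$. Put $t_k=t_0+k$. If every interval $[t_k,t_{k+1}]$ were exact, concatenation would give $V(t_0,x_0)<\ell$. So $[t_{p-1},t_p]$ is not exact for some $p\ge1$.

For $k\ge p$, apply Corollary 3.4 backward in time on $[t_k,t_{k+1}]$. We get a map $\Theta_k$ and a number $\rho_k>0$ such that, for $0<s\le\rho_k$ and $|y|\le\rho_k$, some $2^{-k}\varepsilon$-approximation goes from $\bar x(t_k)+\Theta_k(s,y)$ to $\bar x(t_{k+1})+y$. Let $K_k\ge1$ be a Lipschitz constant of $\Theta_k$ for the norm $|s|+|y|$. Choose $\delta_j>0$ so small that

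$$\sum_{j\ge k}K_p\cdots K_j\,\delta_j\le\rho_k\qquad\forall\,k\ge p .$$

For $N>p$ and $s\in[0,1]$, define

$$y^N_N(s)=0,\qquad y_k^N(s)=\Theta_k\big(\delta_ks,y^N_{k+1}(s)\big)\quad(p\le k<N).$$

These curves vanish at $s=0$. By backward induction,

$$\operatorname{Lip}(y_k^N)\le\sum_{j\ge k}K_k\cdots K_j\,\delta_j,\qquad\|y_k^{N+1}-y_k^N\|\le K_k\cdots K_N\,\delta_N .$$

As $N\to\infty$, they converge to Lipschitz curves $y_k$ with $y_k(s)=\Theta_k(\delta_ks,y_{k+1}(s))$ and $\|y_{k+1}\|\le\rho_k$. Also $\delta_k\le\rho_k$. Concatenating the corresponding approximations yields

$$V\big(t_p,\bar x(t_p)+y_p(s)\big)\le\int_{t_p}^\infty\bar L+\varepsilon\qquad\forall\,s\in\,]0,1].$$

Now apply Theorem 3.1 backward in time on $[t_0,t_p]$, with the curve $y_p$. It gives a sheet at $x_0$ on which $V(t_0,\cdot)\le\int_{t_0}^\infty\bar L+2\varepsilon<\ell$. □

**Corollary 4.3.** *Assume (H1) and $n=2$. For every $t_0\ge0$, the set $\{V^{rel}(t_0,\cdot)<V(t_0,\cdot)\}$ has Lebesgue measure zero and is of first category.*

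*Proof.* This set is the union, over rational $\ell$, of the sets $A_\ell=\{V^{rel}(t_0,\cdot)<\ell<V(t_0,\cdot)\}$. By Theorem 4.2, at each $x\in A_\ell$ there is a sheet disjoint from $A_\ell$. In the plane this sheet contains a flat one. So there is $\kappa>0$ such that, for all small $r$, $B(x,r)$ contains a ball of radius $\kappa r$ disjoint from $A_\ell$. Thus $A_\ell$ is nowhere dense, and none of its points is a point of outer density one. By Lebesgue's density theorem it is a null set. □

## 5. Sharpness of the Conditions on the Value Function

**Definition 5.1.** A lower semicontinuous function $g:\mathbb R^n\to[0,+\infty]$ is *admissible* if $V=V^{rel}$ for every problem satisfying (H1) in which, for an unbounded set of times $t$, $V^{rel}(t,\cdot)$ is the sum of $g$ and a continuous real function.

In these terms, the theorem of [3] corresponds to the admissibility of $g=0$. By Theorem 4.1, a function that jumps across no sheet is admissible. The next result is a converse for flat sheets.

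**Theorem 5.2.** *Let $g:\mathbb R^n\to[0,+\infty]$ be lower semicontinuous and jump across a flat sheet. There is a problem satisfying (H1), with $U=\{-1,1\}$, such that $V^{rel}(2,\cdot)=g$, the function $V^{rel}(t,\cdot)$ is the sum of $g$ and a Lipschitz function for every $t\ge2$, and*

$$V^{rel}(0,0)<V(0,0).$$

*In particular, $g$ is not admissible.*

*Proof.* Let $\Sigma=\Psi(\{ae+se':|a|\le\rho,\ 0<s\le\rho\})$ be the sheet. Put $L=0$ for $t<2$.

For $0\le t<1$, use the following version of (1.5):

$$f(t,x,u)=\rho ue+\rho\,(\langle x,e\rangle^2\wedge1)\,e' .$$

A relaxed trajectory rests at the origin. Along an ordinary trajectory from the origin, $\langle x,e\rangle$ is not identically zero. Hence $x(1)=ae+se'$ with $|a|\le\rho$ and $0<s\le\rho$.

For $1\le t<2$, take for $f$ a vector field, independent of $u$, whose flow from time $1$ to time $2$ is $\Psi$. To construct it, note that an elementary map $\mathrm{id}+E$ is the time-one flow of

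$$X(\theta,x)=E\big((\mathrm{id}+\theta E)^{-1}(x)\big),\qquad0\le\theta\le1 .$$

This field is continuous and $1$-Lipschitz in $x$. Finitely many such fields, rescaled to consecutive time intervals, produce $\Psi$.

For $t\ge2$, put $f=0$. The functions

$$g_k(x)=k\wedge\inf_y\big(g(y)+k|x-y|\big)$$

are bounded and Lipschitz, $g_0=0$, and they increase to $g$. Set $L(t,x,u)=g_{k+1}(x)-g_k(x)$ for $k+2\le t<k+3$.

Then (H1) holds, and $V(2,\cdot)=V^{rel}(2,\cdot)=g$. For $t\ge2$, the function $V^{rel}(t,\cdot)$ is obtained from $g$ by subtracting the Lipschitz function $\int_2^tL$. Finally,

$$V^{rel}(0,0)\le g(\Psi(0))<\inf_\Sigma g\le V(0,0).\qquad\square$$

The problems just constructed satisfy all the hypotheses of [3, Theorem 3.2] except the continuity of $V^{rel}$.

**Theorem 5.3.** *Let $g:\mathbb R^n\to[0,+\infty]$ be lower semicontinuous.*

a) *If $n=2$, then $g$ is admissible if and only if it jumps across no flat sheet.*

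b) *If $g$ is real valued and semialgebraic, then it is admissible if and only if it is $2$-semicontinuous.*

c) *If $n\ge2$, then $g\circ\pi$ is admissible for every Lipschitz map $\pi:\mathbb R^n\to\mathbb R^n$ if and only if $g$ has the Darboux property.*

*Moreover, all nonnegative lower semicontinuous, approximately continuous functions are admissible if $n\le2$. For $n\ge3$ there is a bounded one that is $d$-semicontinuous for every $d>2$ and is not admissible.*

*Proof.* Assertion a) follows from Theorems 4.1 and 5.2, since every planar sheet contains a flat one. Assertions b) and c) follow from the same theorems and Proposition 2.3. For c), note that Lipschitz substitutions preserve lower semicontinuity and the Darboux property.

For $n=1$ there are no sheets, and for $n=2$ approximate continuity implies $2$-semicontinuity. Let $n\ge3$, let $\Pi$ be a two-dimensional subspace, and put

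$$g(x)=\Big(1-\frac{\operatorname{dist}(x,\Pi)}{|x|^2}\Big)\vee0\quad(x\ne0),\qquad g(0)=0 .$$

This function is lower semicontinuous, and continuous away from the origin. The set $\{g>0\}\cap B(0,r)$ is covered by $O(r^{-2})$ balls of radius $2r^2$. So its $\mathcal H^d_\infty$ content is $O(r^{2d-2})=o(r^d)$ for every $d>2$. Hence $g$ is $d$-semicontinuous for these $d$, and approximately continuous. Since $g=1$ on $\Pi\setminus\{0\}$, it jumps across a flat sheet. □

## 6. Relaxation for Non-Lipschitz Dynamics

By a *modulus* we mean a continuous, concave, nondecreasing function on $\mathbb R_+$ that vanishes exactly at $0$. Fix two moduli $\omega,\sigma$ and put

$$\tau(r)=\int_0^r\frac{ds}{\omega(s)}\in\ ]0,+\infty],\qquad r>0 .$$

**(H2)** Assumption (H1) holds with the right-hand side of (3.1) replaced by $c_R(t)\,\omega(|x-y|)$.

Under (H2), solutions exist globally but need not be unique. The infima in (1.1) and (1.3) are taken over all of them. We say that $V^{rel}$ *has modulus* $\sigma$ if it is finite and, for every $R>0$, there is $C_R$ such that

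$$|V^{rel}(t,x)-V^{rel}(t,y)|\le C_R\,\sigma(|x-y|)\qquad\forall\,t\in[0,R],\ x,y\in B(0,R).$$

**Theorem 6.1.** a) *If $\liminf_{r\to0+}\sigma(r)/\tau(r)=0$, then $V=V^{rel}$ for every problem satisfying (H2) in which $V^{rel}$ has modulus $\sigma$.*

b) *If $\liminf_{r\to0+}\sigma(r)/\tau(r)>0$, there is an autonomous problem in $\mathbb R^2$ satisfying (H2), with finite $U$ and bounded $L$, such that $V^{rel}$ has modulus $\sigma$ and $V\equiv+\infty$.*

For $\omega(r)=r^\alpha$ and $\sigma(r)=r^\beta$ with $\alpha,\beta\in\,]0,1]$, case a) occurs exactly when $\alpha+\beta>1$.

*Proof.* a) As in the proof of Theorem 4.1, it suffices to find, for each $(t_0,x_0)$ and $\varepsilon>0$, an ordinary pair issued from $x_0$ with

$$\int_{t_0}^{t_0+1}L(t,x,u)\,dt+V^{rel}(t_0+1,x(t_0+1))\le V^{rel}(t_0,x_0)+\varepsilon . \tag{6.1}$$

Choose $R\ge t_0+1$ such that all relaxed trajectories from $(t_0,x_0)$ stay in $B(0,R)$ up to time $t_0+1$. Put $M=\int_{t_0}^{t_0+1}c_R$. Given $r>0$, divide $[t_0,t_0+1]$ into $N\le1+M/\tau(r)$ intervals $I$ with $\int_Ic_R<\tau(r)$. We construct the pair on these intervals one after another.

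Let $I=[t_-,t_+]$ be the current interval and $\varepsilon'>0$. Take an $\varepsilon'$-optimal relaxed process at $(t_-,x(t_-))$, with trajectory $\bar x$ and weight $\lambda$. By Lemma 3.2 there are pure weights converging weakly\* to $\lambda$ on $I$. Choose corresponding ordinary trajectories issued from $x(t_-)$. A subsequence converges uniformly to a solution $\tilde x$ of the same relaxed equation as $\bar x$.

The function $d=|\tilde x-\bar x|$ vanishes at $t_-$ and satisfies $d'\le c_R\,\omega(d)$ a.e. If it reached the value $r$, integration from its last previous zero would give $\tau(r)\le\int_Ic_R$. Thus $d<r$ on $I$.

A sufficiently late term of the subsequence therefore stays within $r$ of $\bar x$. By weak\* convergence, it can be chosen with cost at most $\int_I\bar L+r\int_Ic_R+\varepsilon'$. For this term,

$$\int_IL(t,x,u)\,dt+V^{rel}(t_+,x(t_+))\le V^{rel}(t_-,x(t_-))+C_R\sigma(r)+r\int_Ic_R+2\varepsilon' .$$

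The total error over the $N$ intervals is at most

$$C_R\,\sigma(r)\big(1+M/\tau(r)\big)+rM+2N\varepsilon' .$$

Choosing first $r$ and then $\varepsilon'$, we obtain (6.1).

b) Now $\tau$ is finite, and $\sigma/\tau$ is bounded away from zero on bounded subsets of $]0,+\infty[$. Extend $\tau$ to an odd function. It is an increasing homeomorphism of $\mathbb R$, concave on $\mathbb R_+$. Hence $|\tau(z)-\tau(z')|\le2\tau(|z-z'|)$.

We add costly corrective controls to a system of the type used by Pliś [15]. Let $U$ consist of the six vectors $(\pm1,0,1)$, $(\pm1,0,0)$, $(0,\pm1,0)$, and put

$$y'=u_1,\qquad z'=(u_2+u_3)\,\omega(|z|)+u_3|y|,\qquad L=1-u_3+\big((|y|+|z|)\wedge1\big).$$

Concavity of $\omega$ implies (H2).

Mixing the controls $(\pm1,0,1)$ equally, one can rest at the origin at no cost. So $V^{rel}$, which does not depend on $t$, vanishes there. The other four controls join any point $(y,z)$ to any point $(y',z')$ in time $|y-y'|+|\tau(z)-\tau(z')|$, because $t\mapsto\tau^{-1}(\tau(z)\pm t)$ solves $z'=\pm\omega(|z|)$. Since $L\le2$, the function $V^{rel}$ is finite and

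$$|V^{rel}(y,z)-V^{rel}(y',z')|\le2|y-y'|+4\tau(|z-z'|).$$

As $r\le\omega(r)\tau(r)$, it has modulus $\sigma$.

Consider any ordinary pair, and let $A=\{t:u_3(t)=1\}$. Almost everywhere on $A\cap\{z=0\}$ we have $0=z'=|y|$, hence also $y'=0$. But $|y'|=1$ a.e. on $A$. So $A\cap\{z=0\}$ is a null set.

Almost everywhere on $\{z\ne0\}$, the derivative of $\tau(z(t))$ is at least $1$ on $A$ and at least $-1$ off $A$. Integrate this inequality over the components of $\{t\in\,]k,k+1[\,:z(t)\ne0\}$ and add. The increments of $\tau(z)$ vanish on the components whose ends are both zeros of $z$, so we get

$$\tau(z(k+1))-\tau(z(k))\ge2\,\big|A\cap[k,k+1]\big|-1 . \tag{6.2}$$

Suppose that the pair has finite cost. Then $|A\cap[k,k+1]|\to1$. Moreover $(y(t),z(t))\to0$, because $(|y|+|z|)\wedge1$ is integrable and the velocities are bounded on bounded sets. The left-hand side of (6.2) then tends to $0$ and the right-hand side to $1$. This contradiction shows that $V\equiv+\infty$. □

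**Remark 6.2.** If $\omega$ satisfies Osgood's condition $\tau\equiv+\infty$, the proof of a) works with $N=1$ and uses only the continuity of each $V^{rel}(t,\cdot)$. Otherwise b) applies with $\sigma=\tau$. So the relaxation theorem of [3] extends to dynamics with modulus $\omega$, in all dimensions, if and only if $\omega$ satisfies Osgood's condition.

## 7. Appendix

### 7.1. Proof of Lemma 3.2

We use two standard forms of Lyapunov's theorem [5, 6]. Let $\chi$ be an integrable vector function on an interval $J$.

- For every weight $\lambda$ there is a pure weight $w$ with $\int_Jw_k\chi=\int_J\lambda_k\chi$ for all $k$.
- There is an increasing family of measurable sets $A_\theta$, $\theta\in[0,1]$, with $A_0=\varnothing$, $A_1=J$ and $\int_{A_\theta}\chi=\theta\int_J\chi$.

For $p\ge0$, let $\mathcal D_p$ be the partition of $I$ into $2^p$ equal intervals. Choose a pure weight $w^{2^{-p}}$ such that

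$$\int_J(w_k^{2^{-p}}-\lambda_k)\,(1,\psi)=0\qquad\text{for all $k$ and all }J\in\mathcal D_p .$$

The difference $D=w^{2^{-p}}-w^{2^{-p-1}}$ satisfies $\int_JD_k\,(1,\psi)=0$ for $J\in\mathcal D_p$. Applying the second form on each such $J$, we get an increasing family $A_\theta\subset I$, from $\varnothing$ to $I$, with

$$|A_\theta\cap J|=\theta|J|,\qquad\int_{A_\theta\cap J}D_k\,(1,\psi)=0 .$$

For $h=(1+\theta)2^{-p-1}$, define the pure weight $w^h=w^{2^{-p-1}}+\mathbf 1_{A_\theta}D$.

Let $2^{-p-1}\le h<h'\le2^{-p}$, so that $\theta'-\theta=2^{p+1}(h'-h)$. Only the interval of $\mathcal D_p$ containing $t$ contributes to the integral in (3.2). Its contribution is at most

$$\|\psi\|\,(\theta'-\theta)\,2^{-p}|I|=2|I|\,\|\psi\|\,(h'-h).$$

Furthermore,

$$\|w^h-w^{h'}\|_1\le2(\theta'-\theta)|I|=4|I|\,2^p(h'-h)\le4|I|\log(h'/h).$$

Adding these bounds over consecutive dyadic ranges proves (3.2) and (3.3) for $h,h'>0$.

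The primitives of $(w_k^{2^{-p}}-\lambda_k)(1,\psi)$ tend uniformly to zero as $p\to\infty$. So (3.2) extends to $h'=0$. The same estimate holds with $1$ in place of $\psi$, and it gives the weak\* convergence. □

### 7.2. Proof of Proposition 2.3 c)

We use the Tarski–Seidenberg theorem, analytic stratification and semialgebraic choice [2]. We also use Puiseux's theorem with a parameter [13], in the following form. If $q$ is a bounded semialgebraic map on $]0,1[\,\times\,]-1,1[$, there is an integer $k\geq1$ such that, for all but finitely many $\theta_0$, the map $(\varrho,\theta)\mapsto q(\varrho^k,\theta)$, $\varrho>0$, extends analytically to a neighborhood of $(0,\theta_0)$.

After a translation, the semialgebraic set $O=\{g>g(0)+\varepsilon\}$ is not $2$-sparse at $0$, for some $\varepsilon>0$. In particular $0\in\overline O$. Its contingent cone

$$T=\Big\{v:\ \liminf_{r\to0+}\frac{\operatorname{dist}(rv,O)}r=0\Big\}$$

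is semialgebraic. The lower limit here is a limit, since it concerns a semialgebraic function of $r$.

Suppose that $T$ contains only finitely many unit vectors. Then for each $\delta>0$ and all small $r$, the set $O\cap B(0,r)$ is covered by $O(1/\delta)$ balls of radius $\delta r$. So $O$ is $2$-sparse at $0$, a contradiction. Hence $T$ contains a semialgebraic analytic arc of unit vectors $v(\theta)$, $|\theta|<1$, with $v'\ne0$.

Choose a semialgebraic map $q$ such that, for $0<r<1$,

$$r\big(v(\theta)+q(r,\theta)\big)\in O,\qquad|q(r,\theta)|\le\frac{\operatorname{dist}(rv(\theta),O)}r+r .$$

Then $q$ is bounded and tends to zero with $r$ for every $\theta$. By Puiseux's theorem there is $\theta_0$ such that $q$, $r\partial_rq$ and $\partial_\theta q$ tend to zero as $(r,\theta)\to(0,\theta_0)$. After an affine change of $\theta$, we may assume that $\theta_0=0$ and $|v'(0)|=1$.

The vectors $e'=v(0)$ and $e=v'(0)$ are orthonormal. Put $v_0(\theta)=e'\cos\theta+e\sin\theta$, and define

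$$E(rv_0(\theta))=r\big(v(\theta)-v_0(\theta)+q(r,\theta)\big),\qquad E(0)=0 .$$

Both $\partial_rE$ and $r^{-1}\partial_\theta E$ tend to zero as $(r,\theta)\to(0,0)$. So for small $\delta>0$, the map $E$ is $\frac12$-Lipschitz on the convex sector

$$C=\{rv_0(\theta):\ 0\le r\le\delta,\ |\theta|\le\delta\}.$$

Extend it to $\mathbb R^n$. The elementary map $\mathrm{id}+E$ sends $C\setminus\{0\}$ into $O$.

Finally, $\Lambda(x)=x+\frac12|x|e'$ is elementary. For $s>0$, its $N$-th iterate sends $ae+se'$ to $ae+s_Ne'$ with $s_N\ge s+N|a|/2$. Choose $N$ large and then $\rho$ small. Then $\Lambda^N$ sends $\{ae+se':|a|\le\rho,\ 0<s\le\rho\}$ into $C\setminus\{0\}$. Thus $\Psi=(\mathrm{id}+E)\circ\Lambda^N$ defines a flat sheet at $0$ contained in $O$, and $g$ jumps across it. □
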